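\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{\bf Combining multiple predictors without ever losing\\ to majority voting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Predictors of unequal reliability are often combined by a weighted vote whose weights are not the optimal ones. The Spectral Meta-Learner (SML) of Parisi, Strino, Nadler and Kluger, for example, takes its weights from an eigenvector computed without labels. Which such rules are guaranteed to be at least as accurate as majority voting?

We answer this question exactly. For independent classifiers with symmetric errors, a weighting never loses to majority voting if and only if the weight is nondecreasing in the log-odds of being correct and its ratio to the log-odds is nonincreasing. Hence SML never loses, for any number of classifiers and any accuracies. For arbitrary sensitivities and specificities, the corresponding condition makes the whole ROC curve of the weighted vote dominate that of the vote count. The guarantee also extends to any number of classes. We then treat a nonparametric family of models in which instances differ in difficulty, so that errors are dependent and the rank-one structure behind SML can fail. The leading eigenvector of the agreement matrix still ranks the classifiers exactly, and its vote is at least as accurate as the majority at every level of difficulty. In this family the linear weights of SML are the steepest weights that are always safe, while the maximum likelihood weights are not safe.

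\section*{Introduction}
A hospital asks five radiologists to read a scan. A company has each image labeled by a dozen crowd workers. A laboratory grades the answers of a language model with a panel of other language models. In each case some advisers are better than others, and the person who must decide can either count their votes or weigh them. Counting is simple and needs no model. Before giving it up, one would like to know that weighing cannot make the decision worse.

One such guarantee is classical. When errors are independent, weighting each adviser by the log-odds of being correct is optimal among all rules \cite{NP,SG}. Without labels these log-odds can be estimated by likelihood or moment methods \cite{DS,JNK,ZCZJ}, and the optimal error exponent is known \cite{GLZ}. The guarantee, however, rests on optimality. It does not cover weights that have been clipped or linearized, or that were computed from average accuracies when some questions are harder than others. Fitted weights can in fact do worse than a plain majority, as recently observed for a panel of language models \cite{Kohli}.

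Parisi, Strino, Nadler and Kluger \cite{PSNK} showed that under conditional independence the off-diagonal covariances of the classifiers are those of a rank-one matrix. Its eigenvector is proportional to $(2\pi_i-1)_i$, where $\pi_i$ is the balanced accuracy of classifier $i$. They used it to rank the classifiers and as the weights of a vote, the SML, which they derived as a linear approximation of the maximum likelihood rule. Related spectral rules appear in \cite{GKM,KOS}. In the experiments of \cite{PSNK}, SML improved on majority voting in simulations and remained useful on real data far from independence. Its superiority to majority voting was proved in one case: errors are symmetric, and all classifiers but one have the same accuracy.

Later work bounded the error of linear weights by concentration inequalities \cite{BK,LY}, studied the sensitivity of log-odds weights to estimation error \cite{Bai}, and obtained error rates under varying instance difficulty \cite{KO,SBW}. Bounds and rates do not decide which of two rules is better on a given finite ensemble. Nonasymptotic jury theorems such as \cite{BP} are exact, but compare the majority with a single voter. To our knowledge, the general comparison of SML with majority voting has remained open.

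In this paper we settle that comparison by characterizing all weightings that never lose to the majority. There are four findings.
\begin{enumerate}
\item For independent symmetric errors, a weighted vote is at least as accurate as the majority whenever the ratio of any two weights lies between $1$ and the ratio of the optimal weights. For a rule that sets each weight as a function of accuracy, this condition is also necessary. SML satisfies it.
\item The same condition gives dominance of the entire ROC curve for arbitrary sensitivities and specificities, and dominance over plurality voting for any number of classes.
\item Conditional independence given the label is not needed. In a broad family of models with instance difficulty, the leading eigenvector of the agreement matrix ranks the classifiers exactly and never loses to the majority. A corrected sample eigenvector is safe, with high probability, at every sample size.
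\item In that family, a weighting based on accuracy is always safe if and only if it is monotone and no steeper than $2\pi-1$. The linear weights introduced in \cite{PSNK} as an approximation are thus the exact boundary of the safe region.
\end{enumerate}
All comparisons hold for every ensemble size and carry no error terms. The proofs are in the Supplementary Information.

\section*{Problem setup}
An instance has an unknown label $Y\in\{-1,1\}$, and $M$ classifiers cast votes $f=(f_1,\ldots,f_M)\in\{-1,1\}^M$. Both classes have positive probability. Classifier $i$ has sensitivity $\psi_i=\Pr[f_i=1\mid Y=1]$, specificity $\eta_i=\Pr[f_i=-1\mid Y=-1]$ and balanced accuracy $\pi_i=(\psi_i+\eta_i)/2$. For a weight vector $w$ we write
\[
N(f)=\sum_i f_i,\qquad W(f)=\sum_i w_if_i .
\]
Majority voting predicts $\sign N(f)$, and the weighted vote predicts $\sign W(f)$. Ties are decided by a fair coin.

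\subsection*{Assumptions}
Instances are i.i.d. Each has a hidden \emph{state} $\omega$, which determines its label and may carry other information, such as its difficulty. Given $\omega$, the votes are mutually independent. Unless stated otherwise they are not deterministic, so that
\begin{equation}\label{eq:state}
\Pr[f\mid\omega]\propto \exp\big(\ell(\omega)\cdot f\big)
\end{equation}
for some $\ell(\omega)\in\mathbb R^M$.

The case $\omega=Y$ is the \emph{conditionally independent} model of \cite{DS}. We call it \emph{symmetric} if $\psi_i=\eta_i$ for all $i$. In the symmetric model the SML weights and the optimal weights are, respectively,
\begin{equation}\label{eq:h}
\theta_i=2\pi_i-1,\qquad h_i=\tfrac12\log\frac{\pi_i}{1-\pi_i}=\artanh\theta_i .
\end{equation}

\section*{Weights that never lose to majority voting}
Let $w$ be a positive vector and $h$ a nonnegative one. We say that $w$ \emph{tempers} $h$, and write $w\preceq h$, if
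\begin{equation}\label{eq:temper}
w_i>w_k\quad\Longrightarrow\quad h_i/w_i\ge h_k/w_k .
\end{equation}
For positive $h$ this is equivalent to
\begin{equation}\label{eq:ratio}
w_i/w_k\le\max\{1,\;h_i/h_k\}\qquad\text{for all } i,k.
\end{equation}
That is, each ratio $w_i/w_k$ lies between $1$ and $h_i/h_k$. The relation is preserved by rescaling either vector and by passing to a subset of the classifiers. By \eqref{eq:ratio} it is transitive on positive vectors and preserved by averaging over $w$. By \eqref{eq:temper} it is preserved by adding two vectors $h$.

\begin{theorem}\label{thm:main}
Consider the symmetric conditionally independent model with $\pi_i\in[1/2,1)$.
\begin{enumerate}
\item[(i)] If $w\preceq h$, the weighted vote is at least as accurate as majority voting. It is strictly more accurate if, in addition, all $h_i>0$ and some vote pattern has $N\le0<W$.
\item[(ii)] Let $\varphi:(0,\infty)\to(0,\infty)$ be any function. The weights $\varphi(h_i)$ are at least as accurate as majority voting on every such ensemble with all $\pi_i>1/2$ if and only if $\varphi(h)$ is nondecreasing and $\varphi(h)/h$ is nonincreasing.
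\end{enumerate}
\end{theorem}

Safe choices include the accuracy itself, the clipped log-odds $\min\{h,c\}$, and the powers $h^\gamma$ with $0\le\gamma\le1$. Sums, maxima and minima of safe choices are safe. SML is the choice $\varphi=\tanh$.

\begin{corollary}\label{cor:sml}
In the symmetric conditionally independent model, for every $M$ and all $\pi_1,\ldots,\pi_M\in[0,1]$, the vote with weights $2\pi_i-1$ is at least as accurate as majority voting.
\end{corollary}

The theorem cannot be proved one vote pattern at a time. Take $\theta=(0.99,0.8,0.8,0.1,0.1)$, and suppose that the second and third classifiers oppose the other three. SML sides with the two, although the likelihood favors the three. Such mistakes must be offset by gains on other patterns. The following inequality shows that they always are, even among patterns with the same vote count.

\begin{lemma}\label{lem:key}
Let $w\preceq h$ in $\mathbb R^n$. For every integer $k\le0$ and every real $t\ge0$,
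\begin{equation}\label{eq:key}
\sum_{\substack{z\in\{-1,1\}^n\\ N(z)=k,\ W(z)\ge t}}\sinh(h\cdot z)\ \ge\ 0 .
\end{equation}
\end{lemma}

The proof is an induction that alternates between \eqref{eq:key} and an inequality for pairs of vote patterns. It uses the duplication of variables familiar from correlation inequalities \cite{Ginibre}.

\section*{Unequal error rates and multiple classes}
When classes are imbalanced or the two kinds of error have different costs, the cutoff for the vote count need not be zero. A \emph{threshold test} on a score predicts $1$ above a cutoff, predicts $-1$ below it, and may randomize at the cutoff. These tests trace the ROC curve of the score.

\begin{theorem}\label{thm:roc}
In the model \eqref{eq:state}, suppose that $w\preceq\ell(\omega)-\ell(\omega')$ for every state $\omega$ with label $1$ and every state $\omega'$ with label $-1$. Then for every threshold test on $N$ there is a threshold test on $W$ with the same specificity and at least the same sensitivity.
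\end{theorem}

For conditionally independent classifiers with $\pi_i\ge1/2$ and arbitrary $\psi_i,\eta_i\in(0,1)$, the hypothesis reads $w\preceq h$, where
\begin{equation}\label{eq:dor}
h_i=\tfrac14\log\frac{\psi_i\eta_i}{(1-\psi_i)(1-\eta_i)} .
\end{equation}
This agrees with \eqref{eq:h} in the symmetric case. For better-than-random classifiers the weights $\tanh h_i$ always qualify. The SML weights $\theta_i=2\pi_i-1$ qualify whenever $\psi_i-\eta_i$ has a common value $\delta$. Indeed, $h_i/\theta_i$ is then the average of the convex function $1/(1-u^2)$ over $[\delta-\theta_i,\delta+\theta_i]$, which increases with $\theta_i$.

Theorem~\ref{thm:roc} also covers the two-parameter logistic model of test theory \cite{Birnbaum}. There $\omega$ is a real ability, $\ell_i(\omega)=a_i(\omega-b_i)$ with $a_i>0$, and $Y$ records whether $\omega$ exceeds a pass mark. Any $w\preceq a$ gives a score whose ROC curve dominates that of the number of correct answers, whatever the $b_i$ and the distribution of ability.

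Next, suppose there are $K$ classes. Classifier $i$ is correct with probability $p_i\in(1/K,1)$ and otherwise picks a wrong class uniformly, independently of the other classifiers given $Y$. Put $h_i=\frac12\log\frac{(K-1)p_i}{1-p_i}$.

\begin{theorem}\label{thm:multi}
If $w\preceq h$, choosing the class with the largest total weight is at least as accurate as choosing the class with the most votes. In both rules ties are broken uniformly at random.
\end{theorem}

With $\theta_i=(Kp_i-1)/(K-1)$, one has $(K\Pr[f_i=f_j]-1)/(K-1)=\theta_i\theta_j$ for $i\ne j$ (see, e.g., \cite{MO}), so $\theta$ again comes from a rank-one matrix. The weights
\[
w_i=\tanh h_i=\frac{K\theta_i}{2+(K-2)\theta_i}
\]
give a multi-class SML that never loses to plurality voting.

\section*{Learning in the presence of instance difficulty}
Classifiers tend to fail together because some instances are hard for all of them. Dependence of this kind can make rules derived from conditional independence suboptimal even for very large ensembles \cite{BPK}. Both dependence and instance difficulty were raised as open problems in \cite{PSNK}.

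We return to two classes. Let $\theta_i(\omega)=\E[Yf_i\mid\omega]$ and $h_i(\omega)=\artanh\theta_i(\omega)$. We call \eqref{eq:state} a \emph{difficulty model} if all $\theta_i(\omega)\in(0,1)$ and there is a positive vector $\alpha$ of skills such that
\begin{equation}\label{eq:diff}
\theta(\omega)\preceq\alpha\preceq h(\omega)\qquad\text{for every state }\omega .
\end{equation}
The distribution of states is arbitrary, and the two classes need not be equally difficult.

Condition \eqref{eq:diff} holds whenever $\theta_i(\omega)=F(\alpha_i d(\omega))$, where $d(\omega)>0$ measures how easy the instance is, $F(s)/s$ is nonincreasing, and $\artanh F(s)/s$ is nondecreasing. The curve $F$ may itself vary with $\omega$. Three standard examples are:
\begin{itemize}
\item the logistic model of Whitehill et al.\ \cite{Whitehill} with positive abilities, where $F=\tanh$;
\item the multiplicative model studied by Khetan and Oh \cite{KO}, where $F(s)=s$ on $(0,1)$;
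\item the Gaussian model $f_i=\sign(Yd+\xi_i/\alpha_i)$, in which each classifier sees the true margin through its own standard normal error $\xi_i$, so that $F=2\Phi-1$ (see Section~\ref{si:eig}).
\end{itemize}

Let $G=\E[ff^T]$ be the \emph{agreement matrix}. It can be estimated without labels, and it equals the covariance matrix when the votes have mean zero. In a difficulty model its entries are positive, but its off-diagonal part need not correspond to a rank-one matrix. We use its leading eigenvector with no correction of the diagonal, as in the direct eigendecomposition variant of \cite{PSNK}.

\begin{theorem}\label{thm:eig}
Consider a difficulty model with $M\ge3$, and let $v$ be the positive unit leading eigenvector of $G$.
\begin{enumerate}
\item[(i)] The ranking is exact: $v_i>v_k$ if and only if $\pi_i>\pi_k$.
\item[(ii)] In every state $\omega$, the vote with weights $v$ is at least as likely to be correct as the majority. For odd $M$, it is also at least as likely to be correct as each of the $(M+1)/2$ lowest-ranked classifiers.
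\item[(iii)] The ROC curve of $v\cdot f$ lies on or above that of the vote count.
\end{enumerate}
\end{theorem}

This gives positive answers, in every difficulty model, to both questions of \cite{PSNK}: whether the classifiers can be ranked without labels, and whether they can be combined into a rule that does at least as well as most of them. The learner needs to know neither the skills, nor the response curves, nor the distribution of difficulty.

The comparison with the majority can be kept with finitely many instances. Let $\hat G$ be the average of $ff^T$ over $S$ unlabeled instances. Fix $\beta\in(0,1)$ and set
\[
\varepsilon=\sqrt{\frac{2\log(M^2/\beta)}{S}},\qquad
\tilde G_{ij}=\max\{\hat G_{ij},0\}+\varepsilon,\qquad
c_{ik}=\max\Big\{1,\ \max_{j\ne i,k}\frac{\hat G_{ij}-\varepsilon}{\tilde G_{kj}}\Big\}.
\]
Let $\hat v$ be the positive unit leading eigenvector of $\tilde G$. Let $\hat w$ be the coordinatewise largest vector with $\hat w\le\hat v$ and $\hat w_i\le c_{ik}\hat w_k$ for all $i\ne k$. It is found by a shortest-path computation.

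\begin{corollary}\label{cor:finite}
In every difficulty model with $M\ge3$, and for every $S\ge1$, with probability at least $1-\beta$ the weights $\hat w$ have properties (ii) and (iii) of Theorem~\ref{thm:eig} on new instances. Moreover, $\hat w\to v$ almost surely as $S\to\infty$.
\end{corollary}

Finally, suppose that the balanced accuracies are known exactly, say from a large labeled set. The next theorem determines how strongly the better classifiers may be favored.

\begin{theorem}\label{thm:frontier}
Let $g:(0,1)\to(0,\infty)$ be any function. The vote with weights $g(2\pi_i-1)$ has balanced accuracy at least that of majority voting in every difficulty model if and only if $g(\theta)$ is nondecreasing and $g(\theta)/\theta$ is nonincreasing.
\end{theorem}

Thus the safe rules are exactly those that temper the SML weights $2\pi_i-1$. The maximum likelihood weights, $g=\artanh$, are not among them.

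\section*{Examples}
\emph{Log-odds weights can lose.} Take the multiplicative model with skills $(1,1,1,0.8,0.8)$. Let $d=1$ on $99\%$ of the instances of each class and $d=1/2$ on the rest. (The value $1$ can be lowered slightly to keep the votes random.) The weights $\artanh(2\pi_i-1)$ are about $2.99$ and $1.09$, so they give the majority of the first three classifiers. Errors occur only on hard instances. There the log-odds rule errs with probability $0.15625$ and the majority of all five with probability $0.1253125$. SML coincides with the majority.

\emph{Symmetry is needed in Corollary~\ref{cor:sml}.} Take three conditionally independent classifiers with $(\psi_i,\eta_i)$ equal to $(0.605,0.605)$, $(0.8,0.3)$ and $(0.3,0.8)$. The weights $2\pi_i-1$ are $(0.21,0.1,0.1)$, so SML copies the first classifier and has balanced accuracy $0.605$. The majority has balanced accuracy $0.6151$.

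\emph{Pairwise independence is not enough.} Let $\theta=(0.3,0.1,0.1)$, and let $Yf$ be independent of $Y$ with
\[
\Pr[Yf=z]=\tfrac18\Big[\prod_i(1+\theta_iz_i)-0.3\,z_1z_2z_3\Big].
\]
The errors are pairwise independent, which suffices for the rank-one identity of \cite{PSNK}. Yet SML has accuracy $0.65$ and the majority has accuracy $0.69925$.

\section*{Summary and Discussion}
A weighted vote does not need optimal weights to be at least as good as the majority. It is enough that the weights order the classifiers correctly and do not overstate their differences. The leading eigenvector of the agreement matrix has both properties in every difficulty model. This offers one explanation for the usefulness of spectral weights on data whose covariance is far from rank one.

Several questions remain. First, our results give the sign of the gain over majority voting but not its size. It would be useful to know the largest possible gap between SML and the optimal rule. In the symmetric model, $\theta=(1,\frac12+\epsilon,\frac12+\epsilon)$ with $\epsilon\downarrow0$ shows that its supremum is at least $1/16$.

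Second, a difficulty model requires every classifier to be better than random in every state, with the same order of skill throughout. It does not describe specialists, or instances that mislead the whole ensemble.

Third, Theorem~\ref{thm:multi} gives a sufficient condition, for uniformly distributed mistakes. We do not know the exact safe class for three or more labels.

\begin{thebibliography}{99}\small
\bibitem{NP} Nitzan, S \& Paroush, J. (1982) Optimal decision rules in uncertain dichotomous choice situations. \emph{Int. Econ. Rev.} {\bf 23}, 289--297.
\bibitem{SG} Shapley, L \& Grofman, B. (1984) Optimizing group judgmental accuracy in the presence of interdependencies. \emph{Public Choice} {\bf 43}, 329--343.
\bibitem{DS} Dawid, A.~P \& Skene, A.~M. (1979) Maximum likelihood estimation of observer error-rates using the EM algorithm. \emph{J. R. Stat. Soc. C} {\bf 28}, 20--28.
\bibitem{JNK} Jaffe, A, Nadler, B \& Kluger, Y. (2015) Estimating the accuracies of multiple classifiers without labeled data. \emph{AISTATS}.
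\bibitem{ZCZJ} Zhang, Y, Chen, X, Zhou, D \& Jordan, M.~I. (2016) Spectral methods meet EM: a provably optimal algorithm for crowdsourcing. \emph{J. Mach. Learn. Res.} {\bf 17}.
\bibitem{GLZ} Gao, C, Lu, Y \& Zhou, D. (2016) Exact exponent in optimal rates for crowdsourcing. \emph{ICML}.
\bibitem{Kohli} Kohli, G. (2026) Nine judges, two effective votes: correlated errors undermine LLM evaluation panels. arXiv:2605.29800.
\bibitem{PSNK} Parisi, F, Strino, F, Nadler, B \& Kluger, Y. (2014) Ranking and combining multiple predictors without labeled data. \emph{Proc. Natl. Acad. Sci. USA} {\bf 111}, 1253--1258. arXiv:1303.3257.
\bibitem{GKM} Ghosh, A, Kale, S \& McAfee, P. (2011) Who moderates the moderators? Crowdsourcing abuse detection in user-generated content. \emph{ACM EC}.
\bibitem{KOS} Karger, D.~R, Oh, S \& Shah, D. (2011) Budget-optimal crowdsourcing using low-rank matrix approximations. \emph{Allerton Conference}, 284--291.
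\bibitem{BK} Berend, D \& Kontorovich, A. (2014) Consistency of weighted majority votes. \emph{NIPS}. arXiv:1312.0451.
\bibitem{LY} Li, H \& Yu, B. (2014) Error rate bounds and iterative weighted majority voting for crowdsourcing. arXiv:1411.4086.
\bibitem{Bai} Bai, S, et al. (2022) Stability of weighted majority voting under estimated weights. arXiv:2207.06118.
\bibitem{KO} Khetan, A \& Oh, S. (2016) Achieving budget-optimality with adaptive schemes in crowdsourcing. \emph{NIPS}.
\bibitem{SBW} Shah, N.~B, Balakrishnan, S \& Wainwright, M.~J. (2021) A permutation-based model for crowd labeling: optimal estimation and robustness. \emph{IEEE Trans. Inf. Theory} {\bf 67}.
\bibitem{BP} Ben-Yashar, R \& Paroush, J. (2000) A nonasymptotic Condorcet jury theorem. \emph{Soc. Choice Welf.} {\bf 17}, 189--199.
\bibitem{Ginibre} Ginibre, J. (1970) General formulation of Griffiths' inequalities. \emph{Commun. Math. Phys.} {\bf 16}, 310--328.
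\bibitem{Birnbaum} Birnbaum, A. (1968) Some latent trait models and their use in inferring an examinee's ability. In Lord, F.~M \& Novick, M.~R, \emph{Statistical Theories of Mental Test Scores} (Addison-Wesley).
\bibitem{MO} Ma, Q \& Olshevsky, A. (2020) Adversarial crowdsourcing through robust rank-one matrix completion. \emph{NeurIPS}. arXiv:2010.12181.
\bibitem{BPK} Balasubramanian, K, Podkopaev, A \& Kasiviswanathan, S.~P. (2026) Dependence-aware label aggregation for LLM-as-a-judge via Ising models. arXiv:2601.22336.
\bibitem{Whitehill} Whitehill, J, Ruvolo, P, Wu, T, Bergsma, J \& Movellan, J. (2009) Whose vote should count more: optimal integration of labels from labelers of unknown expertise. \emph{NIPS}.
\end{thebibliography}

\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{\Alph{section}}
\begin{center}{\Large\bf Supplementary Information}\end{center}

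Throughout, $H(z)=h\cdot z$ and $\sign 0=0$. Since the cube is finite, a condition $W>t$ can be rewritten as $W\ge t'$ with $t'>t$, and similarly for $W<t$. We do this without further comment.

\section{An inequality on the discrete cube}
We prove Lemma~\ref{lem:key} together with the following statement.

\begin{lemma}\label{lem:pair}
Let $w\preceq h$ in $\mathbb R^n$, let $k\le k'$ be integers, and let $t\ge t'$ be real. Define subsets of $\{-1,1\}^n$ by
\[
U=\{N=k,\ W\ge t\},\qquad V=\{N=k',\ W\le t'\}.
\]
Then for every $m\in\mathbb R^n$, with $\mu(z)=e^{m\cdot z}$,
\begin{equation}\label{eq:pair}
\Big(\sum_U\mu e^{H}\Big)\Big(\sum_V\mu\Big)\ \ge\ \Big(\sum_U\mu\Big)\Big(\sum_V\mu e^{H}\Big).
\end{equation}
\end{lemma}

Write $\langle\cdot\rangle_U$ for the uniform average over $U$. If $U$ and $V$ are nonempty, then \eqref{eq:pair} with $m=0$ gives $\langle e^H\rangle_U\ge\langle e^H\rangle_V$, and with $m=-h$ it gives $\langle e^{-H}\rangle_U\le\langle e^{-H}\rangle_V$. Hence Lemma~\ref{lem:pair} implies
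\begin{equation}\label{eq:avg}
\langle\sinh H\rangle_U\ge\langle\sinh H\rangle_V .
\end{equation}

{\em Proof of Lemmas~\ref{lem:key} and~\ref{lem:pair}.} Lemma~\ref{lem:key} is trivial for $n=0$. The two steps below complete an induction on $n$.

\subsection{Lemma~\ref{lem:key} in dimensions at most $n$ implies Lemma~\ref{lem:pair} in dimension $n$}
The difference between the two sides of \eqref{eq:pair} is
\[
\sum_{x\in U,\ y\in V}\mu(x)\mu(y)\big(e^{H(x)}-e^{H(y)}\big).
\]
Write $x=s+z$ and $y=s-z$, where $s=(x+y)/2\in\{-1,0,1\}^n$ and $z$ is a sign vector supported on $D=\{i:s_i=0\}$. The summand becomes
\[
2e^{2m\cdot s+H(s)}\sinh H(z).
\]
The conditions $x\in U$ and $y\in V$ become
\[
N(s)=\frac{k+k'}2,\qquad N(z)=\frac{k-k'}2,\qquad W(z)\ge\max\{t-W(s),\ W(s)-t'\}.
\]
Here $(k-k')/2\le0$, and the maximum is at least $(t-t')/2\ge0$. For each fixed $s$, the sum over $z$ is therefore empty or of the form \eqref{eq:key} for the restrictions of $w$ and $h$ to $D$. So it is nonnegative.

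\subsection{Both lemmas in dimension $n-1$ imply Lemma~\ref{lem:key} in dimension $n$}
Let $\mathcal F=\{z\in\{-1,1\}^n:N(z)=k,\ W(z)\ge t\}$, with $k\le0$ and $t\ge0$. We may assume that $\mathcal F$ is nonempty.

Among the indices with the smallest weight, choose one that minimizes $h_i/w_i$, and relabel it as $n$. By \eqref{eq:temper}, $r=h_n/w_n$ is the minimum of $h_i/w_i$ over all indices. The vector $h'=h-rw$ is nonnegative, is tempered by $w$, and has $h'_n=0$. On $\mathcal F$ we have
\begin{equation}\label{eq:shift}
h\cdot z=h'\cdot z+rW(z)\ge h'\cdot z .
\end{equation}
It thus suffices to treat the case $h_n=0$.

Split $\mathcal F$ by its last coordinate. In $\{-1,1\}^{n-1}$, with $N,W,H$ computed from the first $n-1$ coordinates, put
\begin{align*}
U&=\{x:(x,-1)\in\mathcal F\}=\{N=1+k,\ W\ge w_n+t\},\\
V&=\{x:(-x,1)\in\mathcal F\}=\{N=1-k,\ W\le w_n-t\}.
\end{align*}
Since $h_n=0$,
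\begin{equation}\label{eq:split}
\sum_{\mathcal F}\sinh H=\sum_U\sinh H-\sum_V\sinh H .
\end{equation}
We make three observations.

{\em (a) $|U|\ge|V|$.} For $i<n$, exchanging coordinates $i$ and $n$ maps $\{z\in\mathcal F:z_i=-1,z_n=1\}$ injectively into $\{z\in\mathcal F:z_i=1,z_n=-1\}$, because $w_i\ge w_n$. Hence $\sum_{\mathcal F}z_n\le\sum_{\mathcal F}z_i$ for every $i$. Summing over $i$ gives
\[
n\,(|V|-|U|)=n\sum_{\mathcal F}z_n\le k\,|\mathcal F|\le0 .
\]
In particular, $U$ is nonempty.

{\em (b) $\sum_V\sinh H\le|V|\,\langle\sinh H\rangle_U$.} This is trivial if $V$ is empty. Otherwise it is \eqref{eq:avg} in dimension $n-1$, which applies because $1+k\le1-k$ and $w_n+t\ge w_n-t$.

{\em (c) $\langle\sinh H\rangle_U\ge0$.} For $k\le-1$ this is Lemma~\ref{lem:key} in dimension $n-1$. For $k=0$, the set $U$ lies in the level $L=\{N=1\}$. Either $U=L$, or \eqref{eq:avg} applies to $U$ and $L\setminus U$. In both cases $\langle\sinh H\rangle_U\ge\langle\sinh H\rangle_L$. Moreover,
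\[
2\sum_L\sinh H=\sum_{N=1}e^H-\sum_{N=-1}e^H\ge0 .
\]
To see the last inequality, join points of the levels $N=1$ and $N=-1$ when they differ in one coordinate. This bipartite graph is regular of positive degree. Since $h\ge0$, the value of $e^H$ at the upper end of each edge is at least its value at the lower end. Now sum over the edges.

By (a)--(c), the right side of \eqref{eq:split} is at least $(|U|-|V|)\langle\sinh H\rangle_U\ge0$. \hfill$\Box$

\section{Comparison with majority voting}
{\em Proof of Theorem~\ref{thm:main}(i).} The vector $Yf$ takes the value $z$ with probability $Ce^{H(z)}$, for a constant $C>0$. The function $\Delta=\sign W-\sign N$ is odd. So the accuracy of the weighted vote minus that of the majority is
\begin{equation}\label{eq:gain}
\frac C2\sum_z\Delta(z)e^{H(z)}=C\sum_z\Delta_+(z)\sinh H(z),
\end{equation}
where the positive part of $\Delta$ is
\[
\Delta_+={\bf1}\{N<0,\ W\ge0\}+{\bf1}\{N\le0,\ W>0\}.
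\]
Thus \eqref{eq:gain} is $C$ times a sum of expressions of the form \eqref{eq:key}, and is nonnegative.

If all $h_i>0$, then $r=\min_ih_i/w_i>0$. The sum on the right of \eqref{eq:gain} remains nonnegative when $h$ is replaced by $h-rw$. By \eqref{eq:shift}, this replacement increases no term, and it strictly decreases any term with $N\le0<W$. This proves the strict inequality. \hfill$\Box$

\medskip
The proof uses only the law of $Yf$. It therefore applies within a single state of a difficulty model, with $h=h(\omega)$.

The sufficiency in Theorem~\ref{thm:main}(ii) follows: $\varphi(h_i)>\varphi(h_k)$ forces $h_i>h_k$, and hence $h_i/\varphi(h_i)\ge h_k/\varphi(h_k)$. Necessity is proved in Section~\ref{si:nec}.

\medskip
{\em Proof of Corollary~\ref{cor:sml}.} Replacing a negative $\theta_i$ by $|\theta_i|$ leaves the accuracy of SML unchanged and cannot decrease that of the majority. So assume $\theta_i\in[0,1]$, and put $w_i=\theta_i$.

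Give the classifiers with $\theta_i=0$ a common, sufficiently small positive weight instead. They then only break ties, and do so fairly, so the accuracy is unchanged. For classifiers with $\theta_i=1$, keep $w_i=1$ and replace $h_i=\infty$ by a large finite number. Since $\artanh(\theta)/\theta$ is increasing, we have $w\preceq h$. Apply Theorem~\ref{thm:main}(i) and let that number tend to infinity. \hfill$\Box$

\section{ROC curves and plurality voting}
{\em Proof of Theorem~\ref{thm:roc}.} Identify a test with its probability of predicting $1$. Let $A$ be a threshold test on $N$ with cutoff $k$, and $B$ a threshold test on $W$ with cutoff $t$. The positive and negative parts of $B-A$ are
\[
D_+=\int_0^1{\bf1}\{A\le u<B\}\,du,\qquad D_-=\int_0^1{\bf1}\{B\le u<A\}\,du .
\]
For $0<u<1$, the first set is a disjoint union of sets $\{N=k_1,\ W\ge t_1\}$ with $k_1\le k$ and $t_1\ge t$. The second is a disjoint union of sets $\{N=k_2,\ W\le t_2\}$ with $k_2\ge k$ and $t_2\le t$.

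Let $\omega$ and $\omega'$ have labels $1$ and $-1$. Apply Lemma~\ref{lem:pair}, with $m=\ell(\omega')$ and $h=\ell(\omega)-\ell(\omega')$, to each pair of such sets. Summing, integrating and normalizing gives
\[
\E[D_+\mid\omega]\;\E[D_-\mid\omega']\ \ge\ \E[D_+\mid\omega']\;\E[D_-\mid\omega].
\]
Average over $\omega$ and $\omega'$, drawn independently from the two classes. Writing $\E_\pm$ for expectation given $Y=\pm1$, we obtain
\[
\E_+[D_+]\;\E_-[D_-]\ \ge\ \E_-[D_+]\;\E_+[D_-].
\]
Now choose the cutoff and randomization of $B$ so that $\E_-[B]=\E_-[A]$, that is, $\E_-[D_+]=\E_-[D_-]$. If this common value is positive, cancelling it gives $\E_+[B]\ge\E_+[A]$. If it is zero, then $B=A$, because every vote pattern has positive probability. \hfill$\Box$

\medskip
{\em Proof of Theorem~\ref{thm:multi}.} By symmetry we may condition on $Y=1$. Let $B_a(f)$ and $A_a(f)$ be the probabilities that the weighted and unweighted rules output class $a$. Since $\sum_aA_a=\sum_aB_a=1$,
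\[
\E[B_1-A_1]=\sum_{a\ne1}\E[B_1A_a-B_aA_1].
\]
Fix $a\ne1$. Condition on the set $D$ of classifiers that vote for $1$ or $a$, and on all other votes. For $i\in D$, put $z_i=1$ if $f_i=1$ and $z_i=-1$ otherwise. The conditional law of $z$ is proportional to $e^{H(z)}$. The map $z\mapsto-z$ exchanges $B_1A_a$ and $B_aA_1$. The conditional expectation is therefore a positive multiple of
\[
\sum_zB_1(z)A_a(z)\sinh H(z).
\]
The total weights of classes $1$ and $a$ are $\frac12(\sum_{i\in D}w_i\pm W(z))$, and those of the other classes are fixed. Hence $B_1$ is a nondecreasing function of $W(z)$ that vanishes for $W(z)<0$. It is thus a nonnegative combination of indicators ${\bf1}\{W\ge t\}$ with $t\ge0$. Likewise, $A_a$ is a nonnegative function of $N(z)$ that vanishes for $N(z)>0$. Lemma~\ref{lem:key} shows that the sum is nonnegative. \hfill$\Box$

\section{The leading eigenvector under instance difficulty}\label{si:eig}
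\subsection{Proof of Theorem~\ref{thm:eig}}
We have $G_{ii}=1$, and $G_{ij}=\E[\theta_i(\omega)\theta_j(\omega)]\in(0,1)$ for $i\ne j$. Fix $i\ne k$ with $\alpha_i\ge\alpha_k$. Since $\theta(\omega)\preceq\alpha$,
\[
\theta_k(\omega)\le\theta_i(\omega)\le(\alpha_i/\alpha_k)\,\theta_k(\omega)\qquad\text{for all }\omega .
\]
Put $\rho_{ik}=\max_{j\ne i,k}G_{ij}/G_{kj}$. Then $1\le\rho_{ik}\le\alpha_i/\alpha_k$, and
\begin{equation}\label{eq:rows}
G_{kj}\le G_{ij}\le\rho_{ik}G_{kj}\qquad(j\ne i,k).
\end{equation}
Suppose that a positive vector $w$ satisfies
\begin{equation}\label{eq:cone}
w_k\le w_i\le\rho_{ik}w_k .
\end{equation}
Because $0<G_{ik}<1$,
\[
w_k+G_{ik}w_i\ \le\ w_i+G_{ik}w_k\ \le\ \rho_{ik}(w_k+G_{ik}w_i).
\]
Adding the inequalities \eqref{eq:rows}, multiplied by $w_j$, shows that $Gw$ also satisfies \eqref{eq:cone}.

The all-ones vector $\bf1$ satisfies \eqref{eq:cone}. By the Perron--Frobenius theorem, $G^m{\bf1}/\|G^m{\bf1}\|\to v$. So $v$ satisfies \eqref{eq:cone} for all such pairs, and
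\[
v\preceq\alpha\preceq h(\omega)\qquad\text{for all }\omega .
\]
The comparison with the majority in (ii) now follows from Theorem~\ref{thm:main}(i). For states with labels $1$ and $-1$ we have $\ell(\omega)-\ell(\omega')=h(\omega)+h(\omega')$, so (iii) follows from Theorem~\ref{thm:roc}.

{\em Ranking.} If $\alpha_i=\alpha_k$, then $\theta_i(\omega)=\theta_k(\omega)$ for all $\omega$. Hence $\pi_i=\pi_k$, and $v_i=v_k$ by \eqref{eq:cone}. If $\alpha_i>\alpha_k$, then $\alpha\preceq h(\omega)$ gives $\theta_i(\omega)>\theta_k(\omega)$ for all $\omega$. Hence $\pi_i>\pi_k$, and $G_{ij}>G_{kj}$ for $j\ne i,k$. With $\lambda\ge1$ the leading eigenvalue, subtracting two rows of $Gv=\lambda v$ gives
\[
(\lambda-1+G_{ik})(v_i-v_k)=\sum_{j\ne i,k}(G_{ij}-G_{kj})v_j>0 .
\]
This proves (i), and shows that the classifiers have the same order in every state.

{\em The median classifier.} Let $M=2m+1$, fix a state, and let $\theta$ be the median of the $\theta_i(\omega)$. It remains to show that the majority satisfies $\E[\sign N(Yf)\mid\omega]\ge\theta$. This expectation is nondecreasing in each $\theta_i(\omega)$. It is therefore at least its value $u(\theta)$ when $m+1$ of the parameters equal $\theta$ and the other $m$ equal $0$.

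Clearly $u(0)=0$ and $u(1)=1$. The derivative with respect to one voter's parameter is the probability that the other $2m$ votes tie. With $p=(1+\theta)/2$, Parseval's identity gives
\[
u'(\theta)=\frac{m+1}{2^m}\sum_{j=0}^m\binom mj^2p^j(1-p)^{m-j}
=\frac{m+1}{2^m}\int_0^{2\pi}\big(1+\sqrt{1-\theta^2}\cos x\big)^m\frac{dx}{2\pi}.
\]
On expanding the integrand, only even powers of the cosine contribute. So $u'$ is nonincreasing, $u$ is concave on $[0,1]$, and $u(\theta)\ge\theta$. \hfill$\Box$

\subsection{Proof of Corollary~\ref{cor:finite}}
The vector $\hat w$ is given by
\begin{equation}\label{eq:path}
\hat w_i=\min\ c_{i_0i_1}c_{i_1i_2}\cdots c_{i_{r-1}i_r}\,\hat v_{i_r},
\end{equation}
where the minimum is over paths $i=i_0,i_1,\ldots,i_r$ with $r\ge0$. Indeed, this vector satisfies the constraints, and iterating the constraints shows that it bounds every other solution. As all $c_{ik}\ge1$, simple paths suffice and $\hat w$ is positive.

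By Hoeffding's inequality and a union bound, with probability at least $1-M^2e^{-S\varepsilon^2/2}=1-\beta$ we have $\hat G_{ij}-\varepsilon\le G_{ij}\le\tilde G_{ij}$ for all $i\ne j$. On this event,
\[
\frac{\hat w_i}{\hat w_k}\le c_{ik}\le c^*_{ik}:=\max\Big\{1,\max_{j\ne i,k}\frac{G_{ij}}{G_{kj}}\Big\}\le\max\Big\{1,\frac{\alpha_i}{\alpha_k}\Big\}.
\]
Thus $\hat w\preceq\alpha$, which is the only property of $v$ used to prove (ii) and (iii).

As $S\to\infty$, almost surely $\hat v\to v$ and $c_{ik}\to c^*_{ik}$. By \eqref{eq:cone}, $v_i\le c^*_{ik}v_k$ for all $i\ne k$. So in the limit the minimum in \eqref{eq:path} is attained at $r=0$, and $\hat w\to v$. \hfill$\Box$

\subsection{The Gaussian response curve}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $F=2\Phi-1$. Since $F$ is concave on $[0,\infty)$ and $F(0)=0$, the ratio $F(s)/s$ is nonincreasing.

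The derivative of $2\artanh F$ is $\phi/(\Phi(1-\Phi))$. Its reciprocal is
\[
\int_0^\infty\!\!\int_0^\infty\frac{\phi(s-a)\phi(s+b)}{\phi(s)}\,da\,db
=\int_0^\infty\!\!\int_0^\infty\phi(s+b-a)e^{-ab}\,da\,db
=\int_{-\infty}^\infty\phi(s-u)\,q(u)\,du,
\]
where $q(u)=\int_0^\infty e^{-c(c+|u|)}dc$. A convolution of two even unimodal functions is even and unimodal, so this reciprocal is nonincreasing for $s\ge0$. Hence $\artanh F$ is convex there, and $\artanh F(s)/s$ is nondecreasing.

\section{Steeper weights are not safe}\label{si:nec}
Both characterizations use the same ensemble.

\begin{lemma}\label{lem:bloc}
Let $g$ be a positive function on $[s_0,s_1]\subset(0,\infty)$ with $g(s_1)/s_1>g(s_0)/s_0$. There is $\kappa\in(0,1)$ with the following property. For ratios $\rho>1$ arbitrarily close to $1$, there are $a$ and $b=\rho a$ in $[s_0,s_1]$ and an integer $n\ge1$ such that:
\begin{enumerate}
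\item[(i)] $n(\rho-1)\le1-\kappa$;
\item[(ii)] with $n$ voters of weight $g(b)$ and $n+1$ voters of weight $g(a)$, the weighted vote agrees with the majority unless the two groups are unanimous and opposed, in which case it follows the smaller group.
\end{enumerate}
\end{lemma}

{\em Proof.} Write $g(s_1)/g(s_0)=(s_1/s_0)^\gamma$, so that $\gamma>1$. Divide $[s_0,s_1]$ into many intervals whose endpoints have a common ratio $\rho$. One of them, $[a,b]$, has $R=g(b)/g(a)\ge\rho^\gamma$.

Put $n=\lfloor1/(R-1)\rfloor+1$. Then $n\le1/(1-R^{-1})$, so
\[
n(\rho-1)\le\frac{\rho-1}{1-\rho^{-\gamma}}\longrightarrow\frac1\gamma\qquad(\rho\downarrow1).
\]
This gives (i) with $\kappa=(1-1/\gamma)/2$.

Let $x$ and $y$ be the vote sums of the smaller and larger group. The total $x+y$ is odd. Up to a global change of sign, the two rules differ only if $x+y\le-1$ and $Rx+y\ge0$. These inequalities imply $x\ge1/(R-1)\ge n-1$. Since $x$ has the parity of $n$, we get $x=n$, and then $y=-(n+1)$. On this pattern $Rx+y>0$ by the choice of $n$. \hfill$\Box$

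\medskip
{\em Proof of necessity in Theorem~\ref{thm:main}(ii).} If $h_1>h_2$ but $\varphi(h_1)<\varphi(h_2)$, take just these two classifiers. The weighted vote copies the worse one, whereas the majority has their average accuracy. So $\varphi$ must be nondecreasing.

If $\varphi(h)/h$ is not nonincreasing, apply Lemma~\ref{lem:bloc} to $\varphi$. Take $n$ classifiers with $h_i=b$ and $n+1$ with $h_i=a$. The sum on the right of \eqref{eq:gain} has a single nonzero term, at which
\[
H=nb-(n+1)a=a\big(n(\rho-1)-1\big)<0 .
\]
So the weighted vote is strictly less accurate than the majority. \hfill$\Box$

\medskip
{\em Proof of Theorem~\ref{thm:frontier}.} The vector $\bar\theta=(2\pi_i-1)_i$ is an average of the vectors $\theta(\omega)$, with total mass $1/2$ on each class. Hence $\bar\theta\preceq\alpha$. If $g$ has the stated properties, then
\[
(g(\bar\theta_i))_i\preceq\bar\theta\preceq\alpha\preceq h(\omega).
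\]
Theorem~\ref{thm:main}(i) applies in every state, which proves sufficiency.

For necessity, symmetric conditionally independent ensembles with $\pi_i\in(1/2,1)$ are difficulty models, with $\alpha=\theta$. The two-classifier example therefore shows that $g$ must be nondecreasing.

Suppose next that $g(s_1)/s_1>g(s_0)/s_0$ for some $0<s_0<s_1<1$. Take $\kappa$ from Lemma~\ref{lem:bloc}, and fix $d_0\in(0,s_0)$ with $d_0^2\le\kappa/2$. Then take $\rho,a,b,n$ from the lemma, with $\rho$ so close to $1$ that
\begin{equation}\label{eq:rho}
4(\rho-1)<(1-s_1)\,d_0\kappa/2 .
\end{equation}
Use the multiplicative model $\theta_i(\omega)=\alpha_id$, with $n$ skills equal to $1$ and $n+1$ skills equal to $1/\rho$. Let $d$ be independent of $Y$, take the values $d_0$ and $1$, and have mean $b$. Then $\bar\theta_i$ equals $b$ in the first group and $a$ in the second, and
\[
\Pr[d=d_0]=\frac{1-b}{1-d_0}\ge1-s_1 .
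\]

By Lemma~\ref{lem:bloc}(ii), given $d$, the gain of the weighted vote over the majority is $2^{-(2n+1)}\Gamma(d)$, where
\[
\Gamma(d)=(1+d)^n(1-d/\rho)^{n+1}-(1-d)^n(1+d/\rho)^{n+1}.
\]
On easy instances,
\[
\Gamma(1)=2^n(1-1/\rho)^{n+1}\le2^{-(n+1)}\big(4(\rho-1)\big)^{n+1}.
\]
On hard instances,
\[
\Gamma(d_0)=-2\big[(1-d_0^2)^n(1-d_0^2/\rho^2)^{n+1}\big]^{1/2}\sinh\Lambda,
\]
where $\Lambda=(n+1)\artanh(d_0/\rho)-n\artanh d_0$. Using $\artanh u\ge u$, the mean value theorem, Lemma~\ref{lem:bloc}(i) and $\rho\le2$, we find
\[
\Lambda\ \ge\ \frac{d_0}\rho\Big(1-\frac{n(\rho-1)}{1-d_0^2}\Big)\ \ge\ \frac{d_0}{\rho}\,(\kappa-d_0^2)\ \ge\ \frac{d_0\kappa}4 .
\]
Since $d_0^2\le1/2$, it follows that $\Gamma(d_0)\le-2^{-(n+1)}d_0\kappa/2$. Combining the two cases with \eqref{eq:rho},
\[
2^{n+1}\,\E[\Gamma(d)]\ \le\ \big(4(\rho-1)\big)^{n+1}-(1-s_1)\,d_0\kappa/2\ <\ 0 .
\]

Finally, replace the value $d=1$ by a slightly smaller one, adjusting the two probabilities to keep the mean equal to $b$. The weights do not change, and by continuity the gain remains negative. The result is a difficulty model in which the weights $g(2\pi_i-1)$ lose to majority voting. \hfill$\Box$

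\end{document}
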